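# Bregman distances that become quasi-distances after a change of scale: a Dini criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** Papa Quiroz, Rocha, Oliveira and Gregório studied an inexact proximal algorithm for multi-objective minimization, regularized by the square of a quasi-distance comparable to the Euclidean norm. We ask which Bregman distances can be brought into that framework by a change of scale. Let $h$ be differentiable and strictly convex on $\mathbb R^n$, and let $\sigma(t)$ be the supremum of $D_h(x,y)/D_h(y,x)-1$ over $\|x-y\|=t$. We prove that some function of $D_h$ is a quasi-distance comparable to the norm if and only if $\int_0^\infty\sigma(t)\,dt/t<\infty$. Equivalently, $h$ is strongly convex and satisfies a Besov condition, which forces it to be of class $C^2$. The scale is explicit, and the best comparability ratio is bounded on both sides independently of the dimension. Without comparability, some power of $D_h$ is a quasi-distance if and only if $\sigma$ is bounded. For the quasi-distances that we construct, the error-free algorithm on convex problems is Fejér monotone with respect to the quasi-distance itself. Examples show where the threshold lies.

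**Mathematics Subject Classification** 90C25 · 90C29 · 65K05 · 26B25 · 54E35

## 1 Introduction

Proximal methods, which go back to Martinet [13] and Rockafellar [17], minimize a convex function $f:\mathbb R^n\to\mathbb R$ by the iteration
$$x^{k+1}\in\operatorname{argmin}\{f(x)+\lambda_k\,d(x,x^k)\mid x\in\mathbb R^n\},\tag{1}$$
where $\lambda_k>0$ and, originally, $d(x,y)=\frac12\|x-y\|^2$.

Two families of non-symmetric regularizations have since been used in (1). The first consists of the Bregman distances $D_h$ [5,7,8]. They satisfy a three-point identity, which gives Fejér monotonicity, but not the triangle inequality. The second is $d=\frac12q^2$, where $q$ is a quasi-distance, interpreted by Moreno et al. [14] as a cost of change. Rocha et al. [16] and Papa Quiroz et al. [15] used this family in multi-objective optimization, assuming that there are $\alpha,\beta>0$ with
$$\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|\qquad\forall x,y\in\mathbb R^n.\tag{2}$$
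Their theorems concern the accumulation points of the iterates.

The step of the algorithm in [15] is a first-order condition. A smooth increasing change of scale in the regularization therefore changes only the proximal parameter. This raises a question that we have not found in the literature: *for which $h$ is some function of $D_h$ a quasi-distance satisfying (2)?*

This paper answers it for every differentiable strictly convex $h:\mathbb R^n\to\mathbb R$. The answer depends on one function, the asymmetry of $D_h$ at distance $t$:
$$\sigma(t)=\sup_{\|x-y\|=t}\frac{D_h(x,y)}{D_h(y,x)}-1 .$$

| Property | Holds if and only if | Where |
|---|---|---|
| $\sqrt{D_h}$ is a quasi-distance | $\sigma\equiv0$ | Theorem 5.1 |
| Some function of $D_h$ is a quasi-distance satisfying (2) | $\int_0^\infty\sigma(t)\,dt/t<\infty$ | Theorem 3.1 |
| Some power of $D_h$ is a quasi-distance | $\sup\sigma<\infty$ | Theorem 5.1 |

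The second line is the main result. It requires no regularity or monotonicity of the change of scale. It holds for $h(x)=\frac12\|x\|^2+\log\sum_ie^{x_i}$, and it fails for some real-analytic strongly convex functions with Lipschitz gradient.

The closest earlier work on the exact triangle inequality first makes $D_h$ symmetric. Chen, Chen and Rao [9] and Acharyya, Banerjee and Boley [1] give conditions under which the square root of an averaged or symmetrized Bregman distance is a metric. Symmetrization changes the balls, and hence the algorithm.

For $D_h$ itself, the number $(1+\sup\sigma)^{-1}$ is the symmetry coefficient of Bauschke, Bolte and Teboulle [3]. Its positivity is the engulfing property of Monge–Ampère theory, see Forzani and Maldonado [11], and yields a triangle inequality up to a constant factor [2]. The method of Macías and Segovia [12] then gives a metric that is only comparable to a power of $D_h$. Here the inequality must be exact and the balls must be kept.

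We use several known ideas. The radial identity (7) is the device behind the Hölder estimates in [11]. Concave changes of scale are the standard tool for metric-preserving functions [10]. Carleson [6] showed that a Dini bound on the asymmetry of a homeomorphism of the line makes it $C^1$, and Proposition 2.1 is in the same spirit.

Section 2 collects definitions and elementary estimates. Section 3 proves the criterion, and Section 4 applies it to the algorithm of [15]. Section 5 treats powers of $D_h$, and Section 6 gives examples.

## 2 Basic definitions and preliminary results

**Definition 2.1** A function $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ is a *quasi-distance* if $q(x,y)=q(y,x)=0$ exactly when $x=y$, and $q(z,x)\le q(z,y)+q(y,x)$ for all $x,y,z$. As in [15], we say that $q$ satisfies **(H1)** if it is a quasi-distance with property (2).

Under (H1), each function $q(\cdot,x)$ is $\beta$-Lipschitz.

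**Definition 2.2** A *kernel* is a differentiable strictly convex function $h:\mathbb R^n\to\mathbb R$. We write
$$D(y,x)=D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle,\qquad \rho=\sqrt{2D}.$$
The kernel is *admissible* if $\varphi\circ\rho$ satisfies (H1) for some function $\varphi:\mathbb R_+\to\mathbb R_+$. Its *distortion* $\Delta(h)$ is the infimum of $\beta/\alpha$ over all such $\varphi,\alpha,\beta$.

A kernel is of class $C^1$. Along every ray from $x$, the function $D(\cdot,x)$ increases continuously and strictly from $0$ to $\infty$. The three-point identity [8] reads
$$D(z,x)=D(z,y)+D(y,x)+P,\qquad P=\langle\nabla h(y)-\nabla h(x),z-y\rangle .\tag{3}$$
In particular,
$$S(x,y):=D(x,y)+D(y,x)=\langle\nabla h(y)-\nabla h(x),y-x\rangle .\tag{4}$$
If $[x,y]$ is cut into $N$ equal segments, the values of $S$ on these segments add up to $S(x,y)/N$.

We will often meet the bounds
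$$\mu\|y-x\|^2\le2D(y,x)\le L\|y-x\|^2\qquad\forall x,y,\tag{5}$$
with $0<\mu\le L<\infty$. The left inequality is strong convexity. When (5) holds, we take the best constants and put $\kappa=L/\mu$. We call $h$ *normalized* if $\mu=1$. Multiplying $h$ by a positive constant does not affect $\sigma$, $\kappa$, admissibility or $\Delta(h)$.

**Definition 2.3** Put $E(y,v)=D(y+v,y)-D(y-v,y)$ and $\delta_v^3h(x)=h(x+3v)-3h(x+2v)+3h(x+v)-h(x)$. For $t>0$ define
$$\tau(t)=\sup_{\|x-y\|=t}\frac{|D(x,y)-D(y,x)|}{t^2},\quad
\omega(t)=\sup_{y,\ \|v\|=t}\frac{|E(y,v)|}{t^2},\quad
\omega_3(t)=\sup_{x,\ \|v\|=t}\frac{|\delta_v^3h(x)|}{t^2}.$$
For a measurable $f\ge0$, write $[f]=\int_0^\infty f(t)\,dt/t$.

The functions $\sigma,\tau,\omega,\omega_3$ take values in $[0,\infty]$. They are suprema of continuous functions of $t$, hence measurable. The quantity $[\omega_3]$ is the third-difference seminorm associated with the homogeneous Besov space $\dot B^2_{\infty,1}$, see [18]. Under (5),
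$$2\tau/L\le\sigma\le2\tau/\mu .\tag{6}$$

**Lemma 2.1** *For every kernel and every $t>0$,*
$$\omega(t)\le2\tau(t)+2\tau(2t),\qquad \tau(2t)\le\omega(t)+\omega(2t),$$
$$\omega_3(t)\le\tfrac94\big(\tau(t)+\tau(3t)\big),\qquad \omega(t)\le\sum_{j\ge1}2^{-j}\omega_3(2^{-j}t).$$
*Hence $[\tau]\le2[\omega]$, and $[\tau],[\omega],[\omega_3]$ are all finite or all infinite.*

*Proof* Let $x_j=x+jv$, $h_j=h(x_j)$ and $d_j=\langle\nabla h(x_j),v\rangle$. Then
$$A_{i,j}:=D(x_j,x_i)-D(x_i,x_j)=2(h_j-h_i)-(j-i)(d_i+d_j),$$
and $E(x_j,v)=h_{j+1}-h_{j-1}-2d_j$. Substitution gives
$$\begin{aligned}
E(x,v)&=A_{-1,0}+A_{0,1}-\tfrac12A_{-1,1},\\
A_{-1,1}&=2E(x,v)+E(x_1,v)+E(x_{-1},v)-E(x,2v),\\
\delta_v^3h(x)&=\tfrac34(A_{0,1}-A_{1,2}+A_{2,3})-\tfrac14A_{0,3},\\
E(x,2v)-2E(x,v)&=\delta_v^3h(x_{-1})+\delta_v^3h(x_{-2}).
\end{aligned}$$
The first three identities give the first three inequalities. By differentiability, $2^jE(x,2^{-j}v)\to0$. Therefore
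$$E(x,v)=\sum_{j\ge1}2^{j-1}\big(E(x,2^{1-j}v)-2E(x,2^{-j}v)\big),$$
and the fourth identity gives the fourth inequality. The last assertion follows because $dt/t$ is invariant under dilations. $\square$

For a unit vector $e$ and $t>0$, put $R(x,e,t)=2D(x+te,x)/t^2$.

**Lemma 2.2** *With $y=x+te$,*
$$t\,\frac{\partial}{\partial t}D(x+te,x)=D(y,x)+D(x,y).\tag{7}$$
*Consequently $|\partial_tR|\le2\tau(t)/t$ and $|\partial_t\log R|\le\sigma(t)/t$.*

*Proof* Identity (7) is (4). It gives $t\,\partial_tR=2(D(x,y)-D(y,x))/t^2$ and $t\,\partial_t\log R=D(x,y)/D(y,x)-1$. The ratio in the last expression lies between $(1+\sigma(t))^{-1}$ and $1+\sigma(t)$. $\square$

**Lemma 2.3** **(a)** *For all $x,y,z$ and $\lambda>0$, the number $P$ in (3) satisfies*
$$\lambda P\le D(y-\lambda(z-y),y)+D(y,x).$$
**(b)** *If $x=y-v$ and $z=y+v$, then*
$$\rho(z,x)^2\ge\big(\rho(z,y)+\rho(y,x)\big)^2+2\big(D(x,y)-D(z,y)\big).$$

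*Proof* For (a), apply (3) with $y-\lambda(z-y)$ in place of $z$, and use $D\ge0$. In (b) we have $P=S(x,y)$, so (3) becomes
$$\rho(z,x)^2=2\rho(z,y)^2+2\rho(y,x)^2+2\big(D(x,y)-D(z,y)\big).$$
Now use $2a^2+2b^2\ge(a+b)^2$. $\square$

**Proposition 2.1 (Regularity)** *A kernel satisfies $[\sigma]<\infty$ if and only if it is strongly convex and $[\omega_3]<\infty$. In that case (5) holds, $[\tau]<\infty$, and $h$ is of class $C^2$.*

*Proof* Let $m_0>0$ and $m_1$ be the minimum and maximum of $R(0,e,1)$ over unit vectors $e$. For fixed $x$ and $e$, the difference $D(x+te,x)-D(x+te,0)$ is affine in $t$. Hence the lower and upper limits of $R(x,e,t)$ as $t\to\infty$ lie between the infimum and the supremum of $R(0,\cdot,\cdot)$.

Suppose $[\sigma]<\infty$. We apply Lemma 2.2 first at $0$ and then at $x$, and obtain
$$m_0\exp(-2[\sigma])\le R(x,e,t)\le m_1\exp(2[\sigma]).$$
This is (5). By (6) and Lemma 2.1, $[\tau]$ and $[\omega_3]$ are finite.

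Conversely, suppose that $h$ is strongly convex and $[\omega_3]<\infty$. Then $[\tau]<\infty$. The same argument with the bound on $\partial_tR$ gives $R\le m_1+4[\tau]$. So (5) holds, and $[\sigma]<\infty$ by (6).

Finally, since $[\tau]<\infty$, the function $R(x,e,t)$ converges uniformly in $(x,e)$ as $t\downarrow0$. So does
$$\frac{h(x+te)-2h(x)+h(x-te)}{t^2}=\frac{R(x,e,t)+R(x,-e,t)}2 .$$
Thus the distributional derivative $\partial_e^2h$ is continuous for every $e$. By polarization, all second derivatives are continuous. $\square$

## 3 A criterion for admissibility

We first bound the failure of the triangle inequality for $\rho$ by the asymmetry at the scales of the triangle.

**Proposition 3.1 (Approximate triangle inequality)** *Let $h$ satisfy (5) and be normalized. Let $a=\rho(z,y)$ and $b=\rho(y,x)$ be positive, and put $s=\min\{a,b\}$ and $\ell=\max\{a,b\}$. Then*
$$\rho(z,x)\le a+b+5sJ,\qquad J=\int_{s/(2\sqrt\kappa)}^{2\ell}\tau(t)\,\frac{dt}t .\tag{8}$$

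*Proof* Write $z=y+te$ with $\|e\|=1$, and put
$$\lambda=b/a,\qquad R_+=R(y,e,t),\qquad R_-=R(y,-e,\lambda t).$$
Then $a^2=t^2R_+$ and $2D(y-\lambda te,y)=b^2R_-/R_+$. Lemma 2.3(a) gives $2P\le ab(1+R_-/R_+)$. Since $R_+\ge1$, identity (3) yields
$$\rho(z,x)^2\le(a+b)^2+ab\,|R_--R_+| .\tag{9}$$

Both $t=a/\sqrt{R_+}$ and $\lambda t=b/\sqrt{R_+}$ belong to $[s/\sqrt\kappa,\ell]$. Let $r_0=s/(2\sqrt\kappa)$ and $r\in[r_0,2r_0]$. By Lemma 2.2,
$$|R_+-R(y,e,r)|\le2J,\qquad|R_--R(y,-e,r)|\le2J .$$
Also $|R(y,e,r)-R(y,-e,r)|\le2\omega(r)$. Therefore $|R_--R_+|\le4J+2\omega(r)$.

Average this over $[r_0,2r_0]$ with respect to the probability measure $dr/(r\log2)$. By Lemma 2.1, and because $4r_0\le2\ell$, the average of $\omega$ is at most $2J/\log2\le3J$. Hence $|R_--R_+|\le10J$. Now (9) gives
$$\rho(z,x)\le a+b+\frac{5abJ}{a+b}\le a+b+5sJ.\qquad\square$$

**Proposition 3.2 (Construction of the quasi-distance)** *Let $h$ be a normalized kernel with $[\sigma]<\infty$. Put $K=45\sqrt\kappa$ and*
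$$M(r)=\int_0^\infty\Big(\frac t{t+r}\Big)^2\tau(t)\,\frac{dt}t,\qquad \varphi(r)=\int_0^r\exp\big(KM(u)\big)\,du .\tag{10}$$
*Then $\varphi$ is concave and of class $C^1$, and $1\le\varphi'\le\Gamma:=\exp(K[\tau])$. The function $q_h=\varphi\circ\rho$ satisfies (H1) with $\alpha=1$ and $\beta=\Gamma\sqrt\kappa$.*

*Proof* The function $M$ is continuous and nonincreasing, with $0\le M\le[\tau]$. This gives the properties of $\varphi$, and (2) follows from (5).

It remains to prove the triangle inequality. It is trivial if $x=y$ or $y=z$. Otherwise, use the notation of Proposition 3.1. For each $t>0$,
$$\int_0^s\Big[\Big(\frac t{t+u}\Big)^2-\Big(\frac t{t+u+\ell}\Big)^2\Big]du
=\frac{ts\ell\,(2t+s+\ell)}{(t+s)(t+\ell)(t+s+\ell)}\ \ge\ s\cdot\frac t{t+s}\cdot\frac\ell{t+\ell}.$$
For $s/(2\sqrt\kappa)\le t\le2\ell$, the right side is at least $s/(9\sqrt\kappa)$. Hence
$$\int_0^s\big(M(u)-M(u+\ell)\big)\,du\ge\frac{sJ}{9\sqrt\kappa}.$$
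Using $\exp(\theta)-1\ge\theta$ and the monotonicity of $\varphi'$, we obtain
$$\begin{aligned}
\varphi(a)+\varphi(b)-\varphi(a+b)&=\int_0^s\big(\varphi'(u)-\varphi'(u+\ell)\big)\,du\\
&\ge K\varphi'(a+b)\int_0^s\big(M(u)-M(u+\ell)\big)\,du\ \ge\ 5sJ\,\varphi'(a+b).
\end{aligned}$$
By (8) and concavity,
$$\varphi(\rho(z,x))\le\varphi(a+b)+5sJ\,\varphi'(a+b)\le\varphi(a)+\varphi(b).\qquad\square$$

For the converse we need to know what an arbitrary change of scale must look like.

**Proposition 3.3 (Properties)** *Suppose that $q=\varphi\circ\rho$ satisfies (H1) with constants $\alpha,\beta$.*

**(a)** *$\varphi$ is continuous, and it can be replaced by a continuous nondecreasing function without changing $\alpha,\beta$.*

**(b)** *The bounds (5) hold, with $\kappa\le(\beta/\alpha)^2$.*

**(c)** *If $\varphi$ is nondecreasing, then $\varphi(a+b)\le\varphi(a)+\varphi(b)$ for all $a,b>0$.*

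*Proof* **(a)** On a ray from $x$, the function $\rho(\cdot,x)$ is a homeomorphism onto $\mathbb R_+$, and $q(\cdot,x)$ is continuous. So $\varphi$ is continuous. Let $\hat\varphi(r)=\max_{[0,r]}\varphi$ and $\hat q=\hat\varphi\circ\rho$. Then
$$\hat q(y,x)=\max\{q(w,x)\mid w\in[x,y]\},$$
so $\hat q$ satisfies (2) with the same constants.

Given $x,y,z$, choose $r\le\rho(z,x)$ with $\varphi(r)=\hat q(z,x)$. By continuity there is $w\in[x,y]\cup[y,z]$ with $\rho(w,x)=r$. If $w\in[x,y]$, then $q(w,x)\le\hat q(y,x)$. If $w\in[y,z]$, then
$$q(w,x)\le q(w,y)+q(y,x)\le\hat q(z,y)+\hat q(y,x).$$
Thus $\hat q$ is a quasi-distance.

**(b)** Take $\varphi$ nondecreasing. If $\alpha\|y'-x'\|>\beta\|y-x\|$, then $q(y,x)<q(y',x')$ and $q(x,y)<q(x',y')$. Therefore $S(x,y)<S(x',y')$.

Now take any two segments $[x,y]$ and $[x',y']$, of positive lengths $t$ and $t'$. Cut them into $N$ and $N'$ equal parts, where $Nt'/(N't)>\beta/\alpha$. The mean values of $S$ over the parts are $S(x,y)/N^2$ and $S(x',y')/N'^2$, and the first is smaller. Letting $Nt'/(N't)$ decrease to $\beta/\alpha$ gives
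$$\frac{S(x,y)}{t^2}\le\Big(\frac\beta\alpha\Big)^2\frac{S(x',y')}{t'^2}.$$
The conclusion follows from $D(y,x)=\int_0^1S(x,x+\theta(y-x))\,d\theta/\theta$.

**(c)** We may assume that $h$ is normalized. Fix a unit vector $e$ and let $f(u)=\langle\nabla h(ue),e\rangle$. By (4) and (5), the difference quotients of $f$ lie in $[1,\kappa]$. Let $0<\eta<\min\{1/a,1/b\}$. The function $f(u)-\eta u^2$ attains its maximum at some $u_0$. With $A=2\eta u_0$,
$$f(u_0+r)-f(u_0)\le Ar+\eta r^2\qquad\forall r\in\mathbb R,$$
and letting $r\downarrow0$ shows that $A\ge1$.

Put $y=u_0e$. Choose $z=y+te$ and $x=y-t'e$, with $t,t'>0$, so that $\rho(z,y)=a$ and $\rho(y,x)=b$. Then $t\le a$ and $t'\le b$. With $p=f(u_0)-f(u_0-t')>0$, we have
$$a^2=2\int_0^t\big(f(u_0+r)-f(u_0)\big)dr\le At^2+\eta a^3,$$
$$b^2=2\int_{-t'}^0\big(p+f(u_0+r)-f(u_0)\big)dr\le2pt'-At'^2+\eta b^3\le\frac{p^2}A+\eta b^3 .$$
Hence $P=pt\ge ab\sqrt{(1-\eta a)(1-\eta b)}$. By (3), the lower limit of $\rho(z,x)$ as $\eta\downarrow0$ is at least $a+b$. Since $\varphi(\rho(z,x))\le\varphi(a)+\varphi(b)$, and $\varphi$ is continuous and nondecreasing, (c) follows. $\square$

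We can now prove the main result.

**Theorem 3.1 (Dini criterion)** *Let $h:\mathbb R^n\to\mathbb R$ be differentiable and strictly convex, with $n\ge1$. The following are equivalent:*

**(a)** *some function of $D_h$ is a quasi-distance satisfying (2);*

**(b)** *$[\sigma]=\int_0^\infty\sigma(t)\,dt/t<\infty$;*

**(c)** *$h$ is strongly convex and $\int_0^\infty\omega_3(t)\,dt/t<\infty$.*

*In that case $h$ is of class $C^2$ and satisfies (5). After normalization of $h$, the function (10) is a suitable change of scale. Moreover,*
$$\max\Big\{\sqrt\kappa,\ \exp\Big(\frac{[\sigma]}{140\,\kappa^{3/2}}\Big)\Big\}\le\Delta(h)\le\sqrt\kappa\,\exp\big(23\,\kappa^{3/2}[\sigma]\big).\tag{11}$$

*Proof* Proposition 2.1 gives the equivalence of (b) and (c), and the regularity of $h$. Proposition 3.2 shows that (b) implies (a). It also gives the upper bound in (11), because $[\tau]\le\kappa[\sigma]/2$ for a normalized kernel.

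Assume (a). By Proposition 3.3, we may suppose that $h$ is normalized, that $\sqrt\kappa\le\beta/\alpha$, and that $q=\varphi\circ\rho$ with $\varphi$ nondecreasing and subadditive. Define the nonincreasing function
$$\Phi(r)=\sup_{r'\ge r}\frac{\varphi(r')}{r'},\qquad r>0 .$$
By (2) and (5), $\alpha/\sqrt\kappa\le\Phi\le\beta$. We show that asymmetry at scale $t$ forces $\Phi$ to drop near $t$.

Fix $y$ and $v$ with $\|v\|=t>0$, and put $x=y-v$ and $z=y+v$. Changing the sign of $v$ if necessary, assume that $D(x,y)-D(z,y)=|E(y,v)|$. Let
$$a=\rho(z,y),\qquad b=\rho(y,x),\qquad c=\rho(z,x).$$
Then $a,b,c\ge t$ and $c\le2\sqrt\kappa\,t$. By Lemma 2.3(b), $c\ge a+b$ and
$$1-\frac{a+b}c=\frac{c^2-(a+b)^2}{c(c+a+b)}\ge\frac{|E(y,v)|}{c^2}\ge\eta:=\frac{|E(y,v)|}{4\kappa t^2}.$$
The triangle inequality for $q$ gives
$$\varphi(c)\le\varphi(a)+\varphi(b)\le\Phi(t)(a+b)\le\Phi(t)\,c\,(1-\eta).$$

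Let $r\ge4\sqrt\kappa\,t$. Since $r\ge2c$, we can write $r=jc+r'$ with an integer $j\ge1$ and $c\le r'<2c$. Then $jc\ge r/3$. By subadditivity,
$$\varphi(r)\le j\varphi(c)+\varphi(r')\le\Phi(t)(r-jc\eta)\le\Phi(t)\,r\,(1-\eta/3).$$
Taking the supremum over $r$, and then over $y$ and $v$, we obtain
$$\Phi(4\sqrt\kappa\,t)\le\Phi(t)\Big(1-\frac{\omega(t)}{12\kappa}\Big).$$
Therefore
$$\omega(t)\le12\kappa\big(\log\Phi(t)-\log\Phi(4\sqrt\kappa\,t)\big).$$

For a bounded nonincreasing function $\Psi$ and $\theta>1$, a change of variables gives
$$\int_0^\infty\big(\Psi(t)-\Psi(\theta t)\big)\frac{dt}t=(\sup\Psi-\inf\Psi)\log\theta .$$
We apply this to $\Psi=\log\Phi$ and get
$$[\omega]\le12\kappa\log(4\sqrt\kappa)\,\log(\sqrt\kappa\,\beta/\alpha)\le24\kappa\log(4\sqrt\kappa)\,\log(\beta/\alpha).$$
By (6) and Lemma 2.1, $[\sigma]\le2[\tau]\le4[\omega]$. Since $\log(4\sqrt\kappa)\le\sqrt\kappa\log4$, it follows that
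$$[\sigma]\le140\,\kappa^{3/2}\log(\beta/\alpha).$$
This proves (b) and the lower bound in (11). $\square$

**Remark 3.1** **a)** For kernels with $\kappa\le\kappa_0$, (11) says that $\log\Delta(h)$ is comparable to $\log\kappa+[\sigma]$. The constants depend on $\kappa_0$ but not on $n$.

**b)** By Theorem 3.1(c), sums of admissible kernels are admissible. By Theorem 3.1(a), so is the conjugate $h^*$ of an admissible kernel. Indeed, $\nabla h$ is then a bi-Lipschitz bijection, and $D_{h^*}(\nabla h(x),\nabla h(y))=D_h(y,x)$.

## 4 The inexact proximal algorithm

Let $F:\mathbb R^n\to\mathbb R^m$ have convex components, and order $\mathbb R^m$ componentwise. A point $x^*$ is *efficient* if there is no $y$ with $F(y)\le F(x^*)$ and $F(y)\ne F(x^*)$. Put $\Omega^k=\{x\mid F(x)\le F(x^k)\}$ and $\Omega=\bigcap_k\Omega^k$.

A step of the QDIP algorithm of [15] chooses $x^{k+1}\in\Omega^k$ such that
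$$0\in\partial_{\varepsilon_k}\langle F(\cdot),z^k\rangle(x^{k+1})+\beta_k\,q(x^{k+1},x^k)\,\partial q(\cdot,x^k)(x^{k+1})+N_{\Omega^k}(x^{k+1}).\tag{12}$$
Here $z^k\in\mathbb R^m_+\setminus\{0\}$, $\varepsilon_k\ge0$ and $0<c_1<\beta_k<c_2$. The symbols $\partial_\varepsilon$, $\partial$ and $N$ denote the $\varepsilon$-subdifferential, the limiting subdifferential and the normal cone. QDIP also has a stopping test and a bound on the step length. We will not need that bound, and we consider infinite sequences of steps (12).

**Proposition 4.1 (Equivalence of the steps)** *Let $h$ be a normalized admissible kernel and $q=q_h$. Then (12) is the Bregman step*
$$0\in\partial_{\varepsilon_k}\langle F(\cdot),z^k\rangle(x^{k+1})+\lambda_k\big(\nabla h(x^{k+1})-\nabla h(x^k)\big)+N_{\Omega^k}(x^{k+1})\tag{13}$$
*for some $\lambda_k\in[\beta_k,\Gamma^2\beta_k]$. Conversely, (13) with $\lambda_k>0$ is (12) for some $\beta_k\in[\lambda_k/\Gamma^2,\lambda_k]$.*

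*Proof* If $x^{k+1}=x^k$, both middle terms vanish. Otherwise let $r=\rho(x^{k+1},x^k)>0$. The function $q(\cdot,x^k)$ is $C^1$ near $x^{k+1}$, and its gradient at that point is $\varphi'(r)(\nabla h(x^{k+1})-\nabla h(x^k))/r$. So the two inclusions agree when $\lambda_k=\beta_k\varphi(r)\varphi'(r)/r$. Both $\varphi(r)/r$ and $\varphi'(r)$ lie in $[1,\Gamma]$. $\square$

The usual Bregman argument [8], combined with the multi-objective scheme of Bonnel et al. [4], now applies to QDIP.

**Theorem 4.1 (Convergence)** *Let $h$ be a normalized admissible kernel, let $q=q_h$, and let $F$ be convex. Suppose that $x^{k+1}\in\Omega^k$ satisfies (12) for all $k$.*

**(a)** *If $\varepsilon_k=0$, then $q(y,x^{k+1})\le q(y,x^k)$ for all $y\in\Omega^{k+1}$.*

**(b)** *If $\Omega\ne\emptyset$ and $\sum_k\varepsilon_k<\infty$, then $\{x^k\}$ converges to a point $x^*\in\Omega$.*

**(c)** *If, in addition to the hypotheses of (b), $\sum_kz_i^k=\infty$ for every $i$, then $x^*$ is efficient.*

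*Proof* Let $y\in\Omega^{k+1}\subset\Omega^k$. Pairing (13) with $y-x^{k+1}$ and using (3), we get
$$D(y,x^{k+1})+D(x^{k+1},x^k)+\frac{\langle z^k,F(x^{k+1})-F(y)\rangle}{\lambda_k}\le D(y,x^k)+\frac{\varepsilon_k}{\lambda_k}.\tag{14}$$
All terms on the left are nonnegative, and $\varphi$ is increasing. This proves (a).

Under the hypotheses of (b), inequality (14) shows that $D(y,x^k)$ converges for each $y\in\Omega$. By (5), $\{x^k\}$ is bounded. Any accumulation point $x^*$ belongs to $\Omega$, since the sets $\Omega^k$ are closed and nested. Then $D(x^*,x^k)$ converges and has a subsequence tending to $0$. Hence $x^k\to x^*$.

For (c), suppose that $F(y)\le F(x^*)$ and $F_i(y)<F_i(x^*)$. Then $y\in\Omega$ and
$$\langle z^k,F(x^{k+1})-F(y)\rangle\ge z_i^k\big(F_i(x^*)-F_i(y)\big).$$
Summing (14) and using $c_1\le\lambda_k\le\Gamma^2c_2$ gives $\sum_kz_i^k<\infty$, a contradiction. $\square$

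**Remark 4.1** The hypothesis $\Omega\neq\emptyset$ holds when $\Omega^0$ is bounded, and the condition on the weights follows from (H3) of [15]. On the other hand, Theorem 4.1 concerns only the quasi-distances $q_h$, and (b) asks for summable errors where [15] asks for $\varepsilon_k\to0$.

One could keep the balls of $D_h$ while allowing the change of scale to depend on the centre. The next result shows that this gives nothing new if Fejér monotonicity in $q$ is to be retained.

**Theorem 4.2 (Projections)** *Let $n\ge2$ and let $h$ be a kernel. Then $[\sigma]<\infty$ if and only if there is a quasi-distance $q$ satisfying (2) and the following two conditions:*

**(P1)** *for every $x$, $q(\cdot,x)$ is a strictly increasing function of $D_h(\cdot,x)$;*

**(P2)** *if $p$ minimizes $q(\cdot,x)$ over a closed convex set $C$, then $q(y,p)\le q(y,x)$ for all $y\in C$.*

*Every such $q$ is a function of $D_h$.*

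*Proof* If $[\sigma]<\infty$, normalize $h$ and take $q=q_h$. Condition (P1) is clear. In (P2), the point $p$ minimizes $D(\cdot,x)$ over $C$, so $\langle\nabla h(p)-\nabla h(x),y-p\rangle\ge0$. By (3), $D(y,p)\le D(y,x)$.

Conversely, write $q(y,x)=\psi_x(D(y,x))$. Each $\psi_x$ is continuous, as in Proposition 3.3(a). Let $x\ne x'$. By (3), the point $x$ minimizes $D(\cdot,x')$, and hence $q(\cdot,x')$, over the half-space
$$C=\{y\mid\langle\nabla h(x)-\nabla h(x'),y-x\rangle\ge0\}.$$
Let $s\ge0$. Since $n\ge2$, the boundary of $C$ contains a ray from $x$, and therefore a point $y$ with $D(y,x)=s$. For this point $D(y,x')=s+D(x,x')$. Thus (P2) gives
$$\psi_x(s)\le\psi_{x'}\big(s+D(x,x')\big)\le\psi_{x'}\big(s+S(x,x')\big).$$

Apply this inequality successively to $N$ equal parts of $[x,x']$. We obtain $\psi_x(s)\le\psi_{x'}(s+S(x,x')/N)$. Letting $N\to\infty$, and then exchanging $x$ and $x'$, shows that $\psi_x=\psi_{x'}$. So $q$ is a function of $D_h$, and Theorem 3.1 applies. $\square$

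## 5 The case of powers

In this section we drop condition (2) and consider only powers of $D_h$.

**Theorem 5.1 (Powers)** *Let $h$ be a kernel on $\mathbb R^n$.*

**(a)** *$\sqrt{D_h}$ is a quasi-distance if and only if $\sigma\equiv0$, and this holds if and only if $h$ is quadratic.*

**(b)** *$D_h^\gamma$ is a quasi-distance for some $\gamma>0$ if and only if $\sigma$ is bounded.*

*Proof* **(a)** If $\rho$ is a quasi-distance, Lemma 2.3(b) applied to $\pm v$ gives $\omega\equiv0$. By Lemma 2.1, $\tau\equiv0$, so $\sigma\equiv0$.

If $\sigma\equiv0$, then $h$ is $C^2$ by Proposition 2.1, and $R(0,e,t)$ is independent of $t$ by Lemma 2.2. So $h$ equals its second-order Taylor polynomial at $0$. Finally, for quadratic $h$ the function $\rho$ is the distance of an inner product.

**(b)** Suppose that $\Lambda=1+\sup\sigma$ is finite. Put $p=1+\Lambda$ and $p'=1+1/\Lambda$, so that $1/p+1/p'=1$. Integrating (7) gives
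$$D(y+\lambda v,y)\le\max\{\lambda^p,\lambda^{p'}\}\,D(y+v,y)\qquad\forall\lambda>0 .$$
By (3) and this estimate,
$$D(y-v,y)\le D(y-v,y+v)\le2^pD(y,y+v)\le C\,D(y+v,y),\qquad C=2^p\Lambda .$$

Let $A=D(z,y)$ and $B=D(y,x)$ be positive. Choose $\lambda$ with $\max\{\lambda^p,\lambda^{p'}\}=B/A$. Lemma 2.3(a) gives $P\le(C+1)B/\lambda$. Put $T=\max\{A,B\}$ and $\theta=\min\{A,B\}/T$. In both cases $B\le A$ and $B>A$, we have $B/\lambda=T\theta^{1/p}$.

Take $\gamma=1/(C+2)$, so that $\gamma\le1/p$. By (3) and Bernoulli's inequality,
$$D(z,x)\le T\big(1+(C+2)\theta^{1/p}\big)\le T\big(1+\theta^\gamma/\gamma\big)\le T(1+\theta^\gamma)^{1/\gamma}=(A^\gamma+B^\gamma)^{1/\gamma}.$$
Hence $D^\gamma$ is a quasi-distance.

Conversely, let $D^\gamma$ be a quasi-distance and put $G=2^{1/\gamma}$. Given $x\ne y$, let
$$\eta=\frac1{2G},\qquad w=y-\eta(y-x),\qquad W=\langle\nabla h(w)-\nabla h(x),y-x\rangle\ge0 .$$
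By (4), $D(w,y)\le\eta S(x,y)$ and $D(x,w)\le W$. By (3), $\eta W\le D(y,x)$. Therefore
$$D(x,y)\le G\max\{D(x,w),D(w,y)\}\le\max\{2G^2D(y,x),\tfrac12S(x,y)\}.$$
The inequality $D(x,y)\le\frac12S(x,y)$ means $D(x,y)\le D(y,x)$. In either case $D(x,y)\le2G^2D(y,x)$, so $\sigma$ is bounded. $\square$

## 6 Examples

**Example 6.1 (Admissible kernels)** Let $h=\frac12\|\cdot\|^2+g$, where $g$ is convex, globally Lipschitz and $C^2$, with a Hessian that is globally Hölder continuous of exponent $\theta\in(0,1]$. Then
$$\omega_3(t)\le C\min\{t^\theta,1/t\},$$
so $h$ is admissible. This covers $g(x)=\log\sum_ie^{x_i}$ and $g(x)=\sqrt{1+\|x\|^2}$. Unless $g$ is affine, $h$ is not quadratic, and the resulting quasi-distance is not symmetric by Theorem 5.1(a).

**Example 6.2 (An obstruction at large scales)** Let $h(x)=\frac12\|x\|^2+k(x_1)$, where $k''(u)=1/(1+e^{-u})$. This kernel is real-analytic and satisfies (5) with $\mu=1$ and $L=2$. In particular, $\rho$ is comparable to the Euclidean distance.

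Let $e_1$ be the first coordinate vector. As $t\to\infty$, we have $R(0,e_1,t)\to2$ and $R(0,-e_1,t)\to1$. So $\liminf_{t\to\infty}\omega(t)\ge\frac12$, and $h$ is not admissible. Since $\sigma\le1$, some power of $D_h$ is nevertheless a quasi-distance.

**Example 6.3 (The threshold at small scales)** Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ near $0$, and supported in $(-1/3,1/3)$. For $\theta>0$, define $k$ by $k''(0)=2$ and
$$k''(u)=2+\chi(u)\operatorname{sgn}(u)\,\big|\log|u|\big|^{-\theta},$$
where the last term is zero outside the support of $\chi$. The kernel $h(x)=k(x_1)+x_2^2+\dots+x_n^2$ is $C^2$ and satisfies (5). For small $t$,
$$\omega(t)\ge\frac2{t^2}\int_0^t(t-u)\,|\log u|^{-\theta}\,du\ge\tfrac14\,|\log(t/2)|^{-\theta}.$$
In the other direction, the modulus of continuity of $k''$ gives $\omega_3(t)=O(|\log t|^{-\theta})$ as $t\downarrow0$. Also $\omega_3(t)\le C/t$ for all $t$, because $k(u)-u^2$ is Lipschitz. Hence $h$ is admissible exactly when $\theta>1$.

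## 7 Conclusions

For differentiable strictly convex kernels on $\mathbb R^n$, a change of scale turns the Bregman distance into a quasi-distance comparable to the norm exactly when its asymmetry is integrable over all scales. The same integral, together with the condition number of the kernel, controls the least possible distortion. For these kernels, with the scale (10), the quasi-distance step of [15] and the Bregman step coincide up to a bounded change of parameter.

We leave two questions open. The first is to characterize the kernels for which a quasi-distance satisfies (2) and (P1) without (P2). The second is to find the corresponding criterion for kernels defined on a proper convex subset of $\mathbb R^n$.
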